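# On the Sample Complexity of Temporal-Difference Learning with Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical temporal-difference learning, the rule behind the C51 algorithm, trains softmax logits by gradient steps on the cross-entropy to a bootstrapped target. Existing finite-sample bounds concern a linear surrogate of this rule. We determine the sample complexity of the rule itself for tabular policy evaluation. With $K$ atoms, effective horizon $H=1/(1-\gamma)$ and any constant step size $\alpha\le1$, the averaged prediction is within Wasserstein distance $\varepsilon$ of the categorical fixed point after $\tilde O(H^3/\varepsilon^2+KH^2/(\alpha\varepsilon))$ samples per state. The first term is the minimax rate, and the second is unavoidable for this estimator. The proof rests on a dissipation inequality whose supply rate is a difference of entropies. We also show that the Robbins–Monro conditions, which guarantee convergence of the surrogate, do not guarantee convergence of the cross-entropy rule.

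**Keywords:** Distributional reinforcement learning · Cross-entropy · Dissipativity · Sample complexity · Asynchronous updates

## 1 Introduction

Many reinforcement learning agents estimate values by classification. The C51 algorithm (Bellemare et al., 2017) represents the return distribution of a state by a softmax over $K$ atoms and trains it with the cross-entropy loss. Farebrother et al. (2024) document the empirical advantages of such losses over regression.

The theory has mostly addressed a different algorithm. Rowland et al. (2018) replace the gradient step by a *mixture update*, which is linear in the probabilities. They prove that it converges for all asynchronous step sizes satisfying the Robbins–Monro conditions, and they leave open whether such results hold for the cross-entropy update. Peng et al. (2024) show that the mixture update attains the minimax sample complexity $\tilde O(H^3/\varepsilon^2)$. Rowland et al. (2024) obtain this rate for a model-based method. Kaya and Hashemi (2026) develop a finite-iteration theory for asynchronous categorical learning, and Cheng et al. (2026) treat quantile representations.

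Less is known about the softmax. Bellemare et al. (2019) remove it in order to obtain guarantees. Thakoor et al. (2022) prove convergence of a cross-entropy rule for state-visitation distributions. Closest to our work, Kastner et al. (2025) prove convergence of a preconditioned version of the C51 update and derive asymptotic variances. To our knowledge, no finite-sample bound has been published for the unmodified update.

This paper gives a sharp one. We prove that the averaged prediction attains the minimax rate, up to an additive term that is linear in $K$, and we prove matching lower bounds for both terms. The step size needs no tuning. The bound does not depend on the smallest probability of the fixed point, which may be zero. We then answer the question of Rowland et al. (2018) under the hypotheses of their policy evaluation theorem: for general asynchronous step sizes, the cross-entropy update can oscillate forever.

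Section 2 states the problem. Section 3 establishes the dissipation inequality, and Section 4 derives the upper and lower bounds. Section 5 treats general asynchronous schedules, and Section 6 concludes.

## 2 Categorical Temporal-Difference Learning

Consider a Markov reward process on a finite set $\mathbb X$. A transition from $x\in\mathbb X$ is a random pair $(R,Y)$ of a reward and a successor $Y\in\mathbb X\cup\{\dagger\}$, where $\dagger$ denotes termination. Let $P$ be the substochastic transition matrix on $\mathbb X$, let $\gamma<1$ be the discount factor, and set $H=1/(1-\gamma)$. Evaluation of a policy on state-action pairs is a special case.

### 2.1 The Categorical Bellman Operator

Fix equally spaced atoms $z_1<\dots<z_K$ with $K\ge2$, and identify distributions on them with points of the simplex $\Delta_K$. The projection $\Pi$ splits a point mass between its two neighboring atoms so as to preserve its mean. It moves mass outside $[z_1,z_K]$ to the nearest end atom, which is called clipping. Let $G_r$ be the column-stochastic matrix with columns $\Pi\delta_{r+\gamma z_j}$.

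Given predictions $p=(p(x))_{x\in\mathbb X}$, a transition from $x$ yields the target
$$
q(x)=\begin{cases}G_R\,p(Y)& Y\in\mathbb X,\\ \Pi\delta_R& Y=\dagger .\end{cases}\tag{1}
$$
The categorical Bellman operator is the affine map $(Tp)(x)=\mathbb E\,q(x)$.

For $v\in\mathbb R^K$ with zero sum, put $F_v(t)=\sum_{z_i\le t}v_i$. The Cramér norm and the Wasserstein distance are
$$
\|v\|_{\mathrm C}=\Big(\int F_v^2\Big)^{1/2},\qquad W_1(p,p')=\int|F_{p-p'}|.
$$
Scaling by $\gamma$ multiplies the Cramér norm by $\sqrt\gamma$, and $\Pi$ does not increase it (Rowland et al., 2018, Proposition 1). Hence
$$
\|(Tp-Tp')(x)\|_{\mathrm C}\le\sqrt\gamma\sum_yP(x,y)\,\|(p-p')(y)\|_{\mathrm C}.\tag{2}
$$
So $T$ has a unique fixed point $p^\star$, which is the object to be estimated. Sections 3 and 4 use the standard normalization.

**Assumption 1 (Range).** We have $\gamma\ge1/2$, $z_1=0$ and $z_K=H$. Rewards lie in $[0,1]$, except that terminal rewards may lie anywhere in $[0,H]$. □

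Under this assumption nothing is clipped. The mean of $p^\star(x)$ therefore solves the Bellman equation and equals the value of $x$. Moreover,
$$
W_1(p,p')\le\sqrt H\,\|p-p'\|_{\mathrm C},\qquad \|v\|_{\mathrm C}\le\tfrac12\sqrt H\,\|v\|_1.\tag{3}
$$

### 2.2 The Cross-Entropy Update

The learner stores logits $\theta_k(x)\in\mathbb R^K$ and predicts $p_k(x)=\operatorname{softmax}\theta_k(x)$. Let $q_k(x)$ be the target (1) formed from $p_k$ and a fresh transition. A gradient step on $\mathrm{KL}(q_k(x)\,\|\,p_k(x))$, with the target held fixed, reads
$$
\theta_{k+1}(x)=\theta_k(x)+\alpha_k(x)\big(q_k(x)-p_k(x)\big).\tag{4}
$$
A transition from $x$ has to be observed only if $\alpha_k(x)>0$. For comparison, the mixture update adds the same increment to $p_k(x)$.

**Assumption 2 (Sampling).** We have $\theta_0=0$ and $\alpha_k(x)=\alpha\chi_k(x)$ with $\alpha\in(0,1]$. The vector $\chi_k\in\{0,1\}^{\mathbb X}$ is independent of the past and of the transitions of step $k$, and $\Pr(\chi_k(x)=1)=d(x)>0$. □

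This covers synchronous updates, where $d\equiv1$, as well as one state per step drawn from a distribution $d$. After $n$ steps we output the averaged prediction, and we write $N$ for the smallest expected number of samples of a state:
$$
\bar p=\frac1n\sum_{k=0}^{n-1}p_k,\qquad N=n\min_xd(x).
$$
Babichev and Bach (2018) study such averaging of predictions in supervised learning.

### 2.3 Dissipativity

We use the following notion of Willems (1972).

**Definition 3 (Dissipativity).** A system $\theta^+=f(\theta,q)$ is dissipative with supply rate $w$ and dissipation rate $\varrho\ge0$ if there is a storage function $\lambda\ge0$ such that
$$
\lambda(f(\theta,q))-\lambda(\theta)\le w(\theta,q)-\varrho(\theta,q)\quad\text{for all }\theta,q. \qquad\square
$$

If the initial storage is zero, the total dissipation is at most the total supply. Püttschneider and Faulwasser (2024) analyze dissipativity of the cross-entropy across the layers of a residual network on the subspace of zero-sum logits. We work on the same subspace, which (4) leaves invariant.

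## 3 Dissipativity of the Cross-Entropy Update

### 3.1 Difficulties of a Direct Analysis

The Hessian of the loss is $\operatorname{diag}(p)-pp^\top$. It degenerates on rare atoms, and if $p^\star$ has a zero entry, then no finite logits represent it. With a constant step size, the iterates also need not stay close to $p^\star$.

This matters because minimax bounds rely on a law of total variance at the fixed point (Azar et al., 2013; Rowland et al., 2024; Peng et al., 2024). Without it, one obtains $H^4$ in place of $H^3$. We will prove an entropic counterpart of that law which holds along the trajectory of (4), however far it is from $p^\star$.

### 3.2 Entropy and Its Properties

Write
$$
\mathrm{Ent}(p)=-\sum_ip_i\log p_i,\qquad h(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \Lambda=1+\log K.
$$
We use the standard inequalities $\frac12\|p-q\|_1\le h\le\sqrt2$ and $\max\{h^2,\frac12\|p-q\|_1^2\}\le\mathrm{KL}(q\|p)$.

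**Lemma 4 (Entropy loss of a backup).** Under Assumption 1, for $r\in[0,1]$, every row sum of $G_r$ is at most $1+4/H$, and
$$
\mathrm{Ent}(G_rp)\ge\mathrm{Ent}(p)-4/H\quad\text{for all }p\in\Delta_K.\qquad\square
$$

*Proof.* Fix a row $i$ and let $u_j=(r+\gamma z_j-z_i)/(z_2-z_1)$. Then $G_r(i,j)=\max\{0,1-|u_j|\}$, which is the length of $[u_j,u_j+1]\cap[0,1]$.

Consecutive $u_j$ differ by $\gamma$. The intervals $[u_j,u_j+\gamma)$ are thus disjoint and contribute at most $1$ to the row sum. The remaining pieces have length $1/H$, and at most four $j$ satisfy $|u_j|<1$. This bounds the row sum $\rho_i$.

The log-sum inequality gives
$$
(G_rp)_i\log\frac{(G_rp)_i}{\rho_i}\le\sum_jG_r(i,j)\,p_j\log p_j
$$
for each nonzero row. Sum over $i$ and use $\log\rho_i\le4/H$. ■

**Lemma 5 (Continuity of the entropy).** For all $p,q\in\Delta_K$, we have $|\mathrm{Ent}(p)-\mathrm{Ent}(q)|\le4\Lambda\,h(p,q)$. □

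*Proof.* Consider $u\mapsto-\sum_iu_i^2\log u_i^2$ on the nonnegative part of the unit ball. With $v_i=u_i^2$, its squared gradient norm is $4\sum_iv_i(1+\log v_i)^2$.

The terms with $v_i\ge K^{-2}$ sum to at most $4\log^2K$. Every other term is at most $v_i\log^2v_i\le3\sqrt{v_i}\le3/K$. The squared gradient norm is therefore at most $4(4\log^2K+3)\le16\Lambda^2$. Integrate along the segment from $\sqrt p$ to $\sqrt q$. ■

### 3.3 The Dissipation Inequality

We regard the logits of one state as a system whose input is the target. The next two results hold for arbitrary targets.

**Proposition 6 (Dissipativity).** Let $\alpha\in(0,1]$, $q\in\Delta_K$, $p=\operatorname{softmax}\theta$ and $\theta^+=\theta+\alpha(q-p)$. The storage function $\lambda(\theta)=\|\theta\|_2^2/(2\alpha)$ satisfies
$$
\lambda(\theta^+)-\lambda(\theta)\le\mathrm{Ent}(p)-\mathrm{Ent}(q)-\tfrac12\mathrm{KL}(q\|p).\tag{5}
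$$
□

*Proof.* We expand the square, as in relative loss bounds for gradient descent (Kivinen and Warmuth, 2001):
$$
\lambda(\theta^+)-\lambda(\theta)=\langle\theta,q-p\rangle+\tfrac\alpha2\|q-p\|_2^2 .
$$
The vector $\theta-\log p$ is constant and $q-p$ has zero sum. Hence
$$
\langle\theta,q-p\rangle=\langle\log p,q-p\rangle=\mathrm{Ent}(p)-\mathrm{Ent}(q)-\mathrm{KL}(q\|p).
$$
Finally, $\|q-p\|_2^2\le\|q-p\|_\infty\|q-p\|_1\le\frac12\|q-p\|_1^2\le\mathrm{KL}(q\|p)$. ■

**Lemma 7 (Growth of the logits).** Starting from $\theta=0$, any $n$ updates with step sizes in $[0,1]$ result in $\|\theta\|_1\le2K\log(1+n)$. □

*Proof.* The logits sum to zero, so $Z=\sum_ie^{\theta_i}\ge K$ by Jensen's inequality. Since $\theta_i^+\ge\theta_i-\alpha p_i$,
$$
e^{-\theta_i^+}\le e^{-\theta_i}(1+2\alpha p_i)=e^{-\theta_i}+2\alpha/Z\le e^{-\theta_i}+1 .
$$
After $n$ updates, each logit is thus at least $-\log(1+n)$. The positive and negative parts of $\theta$ have the same sum, which gives the claim. ■

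## 4 Minimax Rates

Let $\mathbb E_k$ denote expectation given everything before step $k$. We need the following form of an inequality of Pinelis (1994).

**Lemma 8 (Concentration).** Let $U_0,\dots,U_{n-1}$ be adapted random vectors in a Euclidean space with $\|U_k\|\le b$. Fix $\eta\in(0,1/(2b)]$ and $\iota>0$. With probability at least $1-2e^{-\iota}$,
$$
\Big\|\sum_k(U_k-\mathbb E_kU_k)\Big\|\le\eta\sum_k\mathbb E_k\|U_k\|^2+\frac\iota\eta .\qquad\square
$$

*Proof.* The Hessian of $\varphi(v)=\cosh(\eta\|v\|)$ has norm at most $\eta^2\varphi(v)$. For $\xi_k=U_k-\mathbb E_kU_k$ we have $\eta\|\xi_k\|\le1$, so $\varphi(v+t\xi_k)\le e^t\varphi(v)$ for $t\in[0,1]$. Taylor's formula and $\int_0^1(1-t)e^t\,dt\le1$ give
$$
\mathbb E_k\varphi(v+\xi_k)\le\varphi(v)\exp(\eta^2\mathbb E_k\|U_k\|^2).
$$
Thus $\varphi(\sum_{j<k}\xi_j)\exp(-\eta^2\sum_{j<k}\mathbb E_j\|U_j\|^2)$ is a supermartingale starting at $1$. Apply Markov's inequality at level $e^\iota/2$ and use $\cosh t\ge e^t/2$. ■

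### 4.1 The Discounted Training Loss

Fix $\delta\in(0,1)$ and set $\iota=\log(4|\mathbb X|/\delta)$. Define
$$
\ell(x)=\frac1n\sum_{k<n}\mathbb E_k\,h^2\big(p_k(x),q_k(x)\big),\qquad \Gamma=(I-\sqrt\gamma P)^{-1}.
$$
The matrix $\Gamma$ is nonnegative and has row sums at most $1/(1-\sqrt\gamma)\le2H$. Inequalities between vectors indexed by $\mathbb X$ are entrywise.

The trivial estimate is $\Gamma\ell\le4H$. The next result removes the factor $H$, because the supply rates in (5) cancel along transitions.

**Proposition 9 (Discounted loss bound).** Under Assumptions 1 and 2, with probability at least $1-\delta/2$,
$$
\Gamma\ell\le32\Lambda+800\,H\Lambda^2\iota/N.\qquad\square
$$

*Proof.* Fix $x$ and omit it from the notation. Put
$$
h_k=h(p_k,q_k),\qquad w_k=\mathrm{Ent}(p_k)-\mathrm{Ent}(q_k),\qquad U_k=\chi_k\big(w_k-\tfrac12h_k^2\big).
$$
Summing (5) over the updates of $x$ gives $\sum_kU_k\ge\lambda(\theta_n)-\lambda(0)\ge0$ on every sample path.

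We have $|U_k|\le\Lambda$, and Lemma 5 gives $|U_k|\le5\Lambda\chi_kh_k$. Apply Lemma 8 with $\eta=1/(100\Lambda^2)$. With probability at least $1-\delta/(2|\mathbb X|)$,
$$
0\le d(x)\sum_k\mathbb E_k\big(w_k-\tfrac14h_k^2\big)+100\Lambda^2\iota .\tag{6}
$$
Assume that (6) holds for all $x$. Let $E(x)=\frac1n\sum_k\mathrm{Ent}(p_k(x))$, which lies in $[0,\log K]$. By Lemma 4, and since terminal targets have nonnegative entropy,
$$
\frac1n\sum_k\mathbb E_kw_k\le\big((I-P)E\big)(x)+4/H\le\big((I-\sqrt\gamma P)E\big)(x)+4/H .
$$
Inserting this into (6) yields
$$
\ell\le4(I-\sqrt\gamma P)E+16/H+400\Lambda^2\iota/N .
$$
Multiply by $\Gamma$ and use $4E+32\le32\Lambda$. ■

### 4.2 Upper Bound

**Proposition 10 (Sample complexity).** Under Assumptions 1 and 2, for every $n\ge1$, with probability at least $1-\delta$,
$$
\max_xW_1\big(\bar p(x),p^\star(x)\big)\le23\sqrt{\frac{H^3\,(1+\log K)\log(4|\mathbb X|/\delta)}{N}}+\frac{2KH^2\log(1+n)}{\alpha N}.\tag{7}
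$$
The same bound holds for the difference between the mean of $\bar p(x)$ and the value of $x$. □

*Proof.* If $N<25H\Lambda\iota$, the right-hand side exceeds $H$ and there is nothing to prove. Assume $N\ge25H\Lambda\iota$. Then Proposition 9 gives $\Gamma\ell\le64\Lambda$ with probability at least $1-\delta/2$.

We sum the updates, as in the analysis of averaging and of herding (Polyak and Juditsky, 1992; Welling, 2009). Let $U_k(x)=\chi_k(x)(q_k(x)-p_k(x))$. Because $T$ is affine,
$$
\frac{\theta_n(x)}\alpha=n\,d(x)\,(T\bar p-\bar p)(x)+\sum_k\big(U_k(x)-\mathbb E_kU_k(x)\big).\tag{8}
$$
By (3) and Lemma 7,
$$
\|\theta_n(x)\|_{\mathrm C}\le\sqrt H\,K\log(1+n).
$$
Also by (3),
$$
\|U_k(x)\|_{\mathrm C}\le\sqrt H,\qquad \sum_k\mathbb E_k\|U_k(x)\|_{\mathrm C}^2\le H\,n\,d(x)\,\ell(x).
$$
Set $\tau=\sqrt{H\iota/(32\Lambda N)}\le1/2$. Apply Lemma 8 in the Cramér norm with $\eta=\tau/\sqrt H$. With probability at least $1-\delta/2$, identity (8) gives, for all $x$,
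$$
\frac{\|(T\bar p-\bar p)(x)\|_{\mathrm C}}{\sqrt H}\le g(x):=\tau\ell(x)+\frac{\iota}{\tau N}+\frac{K\log(1+n)}{\alpha N}.
$$
Let $e(x)=\|\bar p(x)-p^\star(x)\|_{\mathrm C}$. By (2), $e\le\sqrt H\,g+\sqrt\gamma Pe$. Therefore
$$
\frac e{\sqrt H}\le\Gamma g\le64\Lambda\tau+\frac{2H\iota}{\tau N}+\frac{2HK\log(1+n)}{\alpha N}.
$$
The first two terms sum to $2\sqrt{128H\Lambda\iota/N}\le23\sqrt{H\Lambda\iota/N}$. Now (7) follows from $W_1\le\sqrt H\,e$. The last statement holds because $W_1$ bounds the difference of means. ■

### 4.3 Lower Bounds

Both terms of (7) are needed, even for a single state. Part (i) below is the usual two-point argument (cf. Azar et al., 2013). Part (ii) is specific to the softmax.

**Proposition 11 (Sharpness).** Consider one-state processes satisfying Assumption 1, sampled $n$ times.

(i) For every estimator of $p^\star$ there is a process on which, with probability at least $1/4$, its $W_1$ error is at least $\frac1{48}\min\{H,\sqrt{H^3/n}\}$.

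(ii) Let the reward be zero and let the process never terminate. Run (4) from $\theta_0=0$ with any step sizes $\alpha_k\in[0,1]$. Then $W_1(p_k,p^\star)\ge H/4$ as long as $\sum_{j<k}\alpha_j\le HK/15$. In particular, for a constant step size $\alpha$,
$$
W_1(\bar p,p^\star)\ge\min\Big\{\frac H4,\ \frac{KH^2}{60\,\alpha n}\Big\}.\qquad\square
$$

*Proof.* (i) Let every reward be $1$. If the termination probability is $\tau$, the value is $1/(1-\gamma+\gamma\tau)$. Take
$$
\tau_0=\frac1{2H},\qquad\tau_1=\frac{1+u}{2H},\qquad u=\tfrac12\min\{1,\sqrt{H/n}\}.
$$
The two values differ by at least $uH/12$. The KL divergence between the laws of the two samples is at most
$$
\frac{n(\tau_1-\tau_0)^2}{\tau_0(1-\tau_0)}\le \frac{nu^2}H\le\frac14 ,
$$
so their total variation distance is below $1/2$. On one of the two processes, the estimated mean therefore errs by at least $uH/24$ with probability at least $1/4$.

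(ii) Here $p^\star=\delta_0$, so the $W_1$ error of a prediction is its mean. Let $\mu_k=\max_i\theta_{k,i}$ and $Z_k=\sum_ie^{\theta_{k,i}}\ge K$. Lemma 4 gives $q_{k,i}\le(1+4/H)e^{\mu_k}/Z_k$. The map $t\mapsto t-\alpha_ke^t/Z_k$ is nondecreasing for $t\le\mu_k$. Hence
$$
\mu_{k+1}\le\mu_k+\frac{4\alpha_ke^{\mu_k}}{HK}.
$$
Since $e^{2/5}<3/2$, induction shows that $\mu_k\le6\sum_{j<k}\alpha_j/(HK)\le2/5$ in the stated range. There $p_{k,i}\le3/(2K)$, so $\sum_ip_{k,i}(H-z_i)\le3H/4$ and the mean is at least $H/4$.

For constant $\alpha$, this applies to at least $\min\{n,HK/(15\alpha)\}$ of the $n$ iterates. The others have nonnegative mean. ■

**Remark 12 (Optimality).** Up to logarithms, the worst-case number of samples per state that the averaged update needs for accuracy $\varepsilon\le H/50$ is
$$
\frac{H^3}{\varepsilon^2}+\frac{KH^2}{\alpha\varepsilon}.
$$
It is minimax optimal whenever $K=O(\alpha H/\varepsilon)$. For fixed $K$ and $\alpha$, it is thus optimal at all these accuracies and for all horizons. The value estimate has no discretization bias. The distance from $p^\star$ to the true return distribution is a separate error, which is the same for the mixture update (Rowland et al., 2018, Proposition 3). □

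## 5 General Asynchronous Schedules

Assumption 2 fixes the frequencies with which states are updated. Classical temporal-difference learning needs no such condition (Tsitsiklis, 1994). Neither does the mixture update, which converges almost surely to $p^\star$ from every initialization provided that
$$
\sum_k\alpha_k(x)=\infty,\qquad\sum_k\alpha_k(x)^2\le C<\infty\qquad\text{for all }x\tag{9}
$$
(Rowland et al., 2018, Theorem 1). We show that this theorem fails for (4). As in that theorem, clipping is permitted, so we drop Assumptions 1 and 2.

### 5.1 Two Idealized Operations

Let $x$ have no self-loop, and update only $x$. Its expected target $q=(Tp)(x)$ then stays fixed. Small steps follow the flow $\dot\theta=q-\operatorname{softmax}\theta$, that is,
$$
\dot p=\big(\operatorname{diag}(p)-pp^\top\big)(q-p).\tag{10}
$$
This flow is defined on the closed simplex, preserves zero entries, and depends continuously on $q$ and on its initial value. We define two operations on predictions:

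- *train*$(x,t)$ follows (10) for time $t$;
- *copy*$(x)$ replaces $p(x)$ by $q$.

**Lemma 13 (Realization of the operations).** Let $\epsilon>0$. From any logits, either operation can be reproduced to accuracy $\epsilon$, with probability at least $1-\epsilon$, by finitely many updates of $x$ with $\sum\alpha_k^2\le\epsilon$. For *copy*, one can also require $\sum\alpha_k\ge1$. □

*Proof.* Take $m$ steps of size $t/m$. This is an Euler scheme for a bounded Lipschitz vector field. Its accumulated noise is a martingale with variance $O(t^2/m)$. By the inequalities of Kolmogorov and Grönwall, the result converges in probability to the time-$t$ flow as $m\to\infty$. Moreover, $\sum\alpha_k^2=t^2/m$.

The flow is the gradient flow of the convex function $\theta\mapsto\mathrm{KL}(q\|\operatorname{softmax}\theta)$. Thus, for every $\vartheta\in\mathbb R^K$,
$$
\mathrm{KL}(q\|p(t))\le\mathrm{KL}(q\|\operatorname{softmax}\vartheta)+\frac{\|\theta(0)-\vartheta\|_2^2}{2t}.
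$$
The first term on the right has infimum zero, so $p(t)\to q$. A large $t\ge1$ therefore realizes *copy*. ■

### 5.2 Failure of Convergence

The softmax learns the mass of a single atom quickly. It learns the division of mass between two large groups of atoms slowly. We construct states with different fast directions and interleave their updates so that errors are amplified. A related instability of asynchronous linear iterations is due to Chazan and Miranker (1969).

**Proposition 14 (The Robbins–Monro conditions do not suffice).** There are equally spaced atoms, a finite Markov reward process with finitely many rewards and $\gamma<1$, and a nonempty open set of initial logits with the following property. For each such initialization and every $\delta>0$, there are step sizes $\alpha_k(x)\in[0,1]$ such that:

- they are determined by the past and update one state per step;
- they satisfy (9) on every sample path;
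- with probability at least $1-\delta$, neither the predictions of (4) nor their means converge. □

*Proof.* The operator $T$ and both operations are also defined for $\gamma=1$ and are continuous in $\gamma$. Steps 1–3 take $\gamma=1$.

*Step 1: the process.* Let $\nu\ge1$ and $\kappa\ge2$ be integers, to be chosen in Step 3. Put $D=\kappa^{4\nu}$, $K=6D$ and $J=4\nu+2$. The atoms are $0,\dots,K-1$ and the states are $0,\dots,J$. Define
$$
\mathbb S=\{K-1-D,\dots,K-1\},\qquad b_s=(\tfrac23-s)\,\delta_{K-1-D}+(\tfrac13+s)\,\delta_{K-1}.
$$
Each state $1,\dots,J-1$ will carry three groups of atoms $\mathbb L<\mathbb M<\mathbb U$. A distribution on these groups that is uniform within each of them is described by its mass vector $m\in\Delta_3$. Let $m^\circ=(\frac13,\frac13,\frac13)$.

- State $1$ moves to state $0$ with probability $\frac14$ and reward $-(K-1-D)$. It terminates with rewards $0,D,4D$ with probabilities $\frac16,\frac14,\frac13$. Its groups are $\{0\},\{D\},\{4D\}$. If $p(0)=b_s$, its expected target has mass vector $m^\circ+\frac s4(-1,1,0)$.
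- State $j\in\{2,\dots,J-1\}$ moves to $j-1$ with a reward uniform on $c_j+\kappa^{j-2}\{0,\dots,\kappa-1\}$. Its groups are the clipped images of the groups of $j-1$. These states have the types L, U, U, L, repeated $\nu$ times. For type L, the integer $c_j$ makes the largest image of $\mathbb L$ equal to $0$. For type U, it makes the smallest image of $\mathbb U$ equal to $K-1$.
- State $J$ moves to $J-1$ with the fixed reward that sends $\max\mathbb M$ to $0$.
- State $0$ moves to $J$ with reward $K-1-D$.

The reward ranges of states $2,\dots,J-1$ have total width $D-1$. Hence the groups stay ordered, their union has diameter below $5D$, and the gap between $\mathbb M$ and $\mathbb U$ exceeds $2D$. At each of these states, only the group named by its type is clipped, and it becomes a single atom.

The groups of state $j-1$ have diameter below $\kappa^{j-2}$, so their $\kappa$ translates are disjoint. The two unclipped groups of state $j$ thus have at least $\kappa$ atoms each. Its backup preserves the mass vector and the uniformity within groups. Finally, the backups of states $J$ and $0$ map a mass vector $m$ to $b_s$ with $s=m_3-\frac13$.

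*Step 2: the cycle.* Fix a time $t>0$. A cycle consists of four parts.

1. Copy $1,2,\dots,J,0$ in this order, and then copy $1$ again.
2. For $j=2,4,\dots,J-2$, perform *train*$(j,t)$, *copy*$(j+1)$, *copy*$(j)$ and *train*$(j+1,t)$.
3. Copy $J$.
4. Train $0$ for a time to be chosen.

The outcome depends on the initial predictions only through $p(0)$.

Suppose that $p(0)=b_s$. After part 1, state $0$ holds $b_0$, state $1$ has mass vector $m^\circ$, and states $2,\dots,J-1$ have mass vector $m^s=m^\circ+\frac s4(-1,1,0)$.

The flow (10) preserves uniformity within groups when the target is uniform within them too. If the group sizes are $n_1,n_2,n_3$ and the target has mass vector $m'$, it reads
$$
\dot m=\big(\operatorname{diag}(m)-mm^\top\big)\operatorname{diag}(n_1,n_2,n_3)^{-1}(m'-m).\tag{11}
$$
After part 3, the target of state $0$ is therefore $b_{\Phi(s)}$ for a smooth function $\Phi$ with $\Phi(0)=0$.

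*Step 3: amplification.* Linearize (11) at $m=m'=m^\circ$. To first order, training for time $t$ maps $m$ to $m+F(m'-m)$, where, on the zero-sum plane,
$$
I-F=\exp\!\Big(-\tfrac t3\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big)\operatorname{diag}(n_1,n_2,n_3)^{-1}\Big).
$$
Let $\kappa\to\infty$ and then $t\to\infty$. For type L, the diagonal matrix tends to $\operatorname{diag}(1,0,0)$, and $I-F$ tends to the orthogonal projection $Q_{\mathrm L}$ onto the line through $(0,1,-1)$. For type U, it tends to the projection $Q_{\mathrm U}$ onto the line through $(1,-1,0)$.

Measure mass vectors relative to $m^s$, and suppose that state $j-1$ has offset $v$. To first order, the four operations of part 2 produce, in turn, the offsets
$$
F_jv,\qquad F_jv,\qquad v,\qquad \big(I-(I-F_{j+1})(I-F_j)\big)v .
$$
In the limit, a pair of types (L, U) thus acts as $B=I-Q_{\mathrm U}Q_{\mathrm L}$, and a pair (U, L) acts as $B^\top$. In the orthonormal basis $(1,-1,0)/\sqrt2$, $(-1,-1,2)/\sqrt6$,
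$$
B=\begin{pmatrix}3/4&-\sqrt3/4\\0&1\end{pmatrix},\qquad B^\top B=\frac1{16}\begin{pmatrix}9&-3\sqrt3\\-3\sqrt3&19\end{pmatrix}.
$$
The eigenvalues of $B^\top B$ are $\sigma_\pm=(7\pm\sqrt{13})/8$, with $\sigma_+>1>\sigma_->0$. The offset of state $1$ is $\frac s4(1,-1,0)$, and $\Phi(s)$ is the third entry of the offset of state $J-1$. Hence $\Phi'(0)$ tends to
$$
\frac1{2\sqrt3}\big[(B^\top B)^\nu\big]_{21}=-\frac3{32}\cdot\frac{\sigma_+^\nu-\sigma_-^\nu}{\sigma_+-\sigma_-}.
$$
Choose $\nu$ so that this number is below $-3$. Then choose $t$ and $\kappa$ so that $\Phi'(0)<-2$. There is a small $s_0>0$ with
$$
\Phi(s_0)<-2s_0,\qquad\Phi(-s_0)>2s_0 .
$$

*Step 4: passing to $\gamma<1$.* Let $\mathcal C_\pm$ be the compact set of distributions supported on $\mathbb S$ and within $\ell_1$ distance $\rho$ of $b_{\pm s_0}$.

First keep $\gamma=1$ and let $p(0)\in\mathcal C_\pm$. All predictions produced at states $1,\dots,J-1$ are then supported on $[\min\mathbb L,\max\mathbb M]\cup\mathbb U$. The backups of $J$ and $0$ collapse these two sets to one atom each. So part 4 starts from $b_0$ and has a target of the form $b_{s'}$. By continuity, for small $\rho$ we have $s'<-s_0$ on $\mathcal C_+$ and $s'>s_0$ on $\mathcal C_-$.

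On the family $b_s$, the flow (10) is
$$
\dot s=2(\tfrac23-s)(\tfrac13+s)(s'-s).
$$
Part 4 therefore passes through $b_{\mp s_0}$ at some finite time. We also take $\rho$ so small that the ranges of the mean on $\mathcal C_+$ and $\mathcal C_-$ are disjoint.

For a fixed duration of part 4, ending at distance less than $\rho$ from $b_{\mp s_0}$ is an open condition on $(p(0),\gamma)$. By compactness, there are $\gamma<1$, open neighborhoods $\mathcal O_\pm$ of $\mathcal C_\pm$ in $\Delta_K$, and finitely many durations such that one of them achieves this for each $p(0)\in\mathcal O_\pm$. Shrink $\mathcal O_\pm$ so that their ranges of means have positive distance.

For every $\gamma$, all targets of state $0$ are supported on $\mathbb S$, because its reward is $K-1-D$. Its prediction is thus supported on $\mathbb S$ from part 1 onward. Consequently, a suitable cycle maps each point of $\mathcal O_\pm$ into $\mathcal C_\mp$.

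*Step 5: sampling.* Start from any logits with $p_0(0)\in\mathcal O_+$. Each of the finitely many cycles is a finite composition of uniformly continuous operations, and $\mathcal C_\mp$ has positive distance from the complement of $\mathcal O_\mp$.

By Lemma 13, the $c$-th cycle can therefore be realized so that it takes $\mathcal O_\pm$ into $\mathcal O_\mp$ with conditional probability at least $1-2^{-c}\delta$. We can do so with $\sum\alpha_k(x)\ge1$ and $\sum\alpha_k(x)^2\le2^{-c}$ for every state. After a failure, continue with realizations of part 1 that obey the same two bounds.

Then (9) holds on every path. With probability at least $1-\delta$, no cycle fails, and $p_k(0)$ visits both $\mathcal O_+$ and $\mathcal O_-$ infinitely often. ■

**Remark 15 (Termination is inessential).** One may replace $\dagger$ by an absorbing state with reward $-K$. Its target is always $\delta_0$, so Lemma 13 applies to it despite the self-loop. Copying it at the start of each cycle reproduces the terminal targets, because $G_r\delta_0=\Pi\delta_r$. □

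Table 1 compares the two updates.

*Table 1: Tabular policy evaluation with $K$ atoms.*

| Update | Samples per state for $W_1$ error $\varepsilon$ | Convergence for all step sizes satisfying (9) |
|---|---|---|
| Mixture | $\tilde O(H^3/\varepsilon^2)$ (Peng et al., 2024) | Yes (Rowland et al., 2018) |
| Cross-entropy | $\tilde\Theta(H^3/\varepsilon^2+KH^2/(\alpha\varepsilon))$ with averaging (Propositions 10 and 11) | No (Proposition 14) |

## 6 Conclusions

We have determined, up to logarithms, the sample complexity of averaged categorical temporal-difference learning with cross-entropy loss. The logits form a dissipative system whose supply rate is the entropy of the prediction minus that of the target. This bounds the discounted training loss by $O(\log K)$ and yields the minimax rate for any fixed number of atoms. Unlike its linear surrogate, however, the update does not tolerate arbitrary asynchrony.

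Our upper bound concerns averaged predictions under independent sampling. Sharp rates for the last iterate and for single trajectories are not settled here. The counterexample uses many atoms, clipping and adaptive step sizes, and we do not know which of these can be dispensed with.
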